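# Characterizing the Step-Size Dependence of DF-QuAD in Bipolar Weighted Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular semantics for weighted bipolar argumentation can be evaluated in discrete or in continuous time. Euler's method connects the two: step size δ = 1 gives the discrete model, and we write δ = 0 for the continuous one. We ask which partial functions of δ ∈ [0,1] can occur as the final strength of an argument. For DF-QuAD, they are exactly the functions whose domain is an $F_{\sigma\delta}$ set and that are, on this domain, pointwise limits of continuous functions. One fixed graph realizes all of them as a single real weight varies. For example, the strength values can converge for exactly the irrational step sizes, or for every positive step size but not in continuous time. For each rational step size, deciding whether DF-QuAD converges is $\Pi^0_3$-complete, even with weights in {0, ½, 1}. For the quadratic energy model we prove a weaker result: divergence and distinct limits can be prescribed on finitely many disjoint compact sets of step sizes.

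## 1 Introduction

Weighted bipolar argumentation frameworks evaluate an argument by repeatedly adjusting its initial weight according to the strength of its attackers and supporters. Two widely used semantics are DF-QuAD [16] and the quadratic energy model [13]. Both are modular in the sense of Mossakowski and Neuhaus [12], and both can diverge in cyclic graphs.

Potyka [14] showed that every basic modular semantics can be *continuized*, and that the discrete procedure is Euler's method with step size 1 for the resulting differential equation. His example oscillates for step sizes 1, 0.9 and 0.8, and reaches the continuous limit for step size 0.5. This suggests that the step size is a purely numerical parameter that only has to be small enough.

We regard the final strength as a function of the step size and ask which functions can occur. Elementary topology imposes two restrictions on every basic modular semantics. Our main result, Proposition 4.2, says that there are no others under DF-QuAD. In particular, there need not be a critical step size, and the limits for small step sizes need not approach the continuous limit. The construction rests on the Duality property of [13, 14], which lets a pair of arguments store a number without loss.

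As a special case, we refute the suggestion in [14] that a convergent discrete model always agrees with its continuization. The suggestion is correct for DF-QuAD and the quadratic energy model if there are only attacks or only supports, but it fails for both in general. We also determine the complexity of deciding convergence under DF-QuAD (Proposition 4.4).

## 2 BAGs, Modular Semantics and Step Sizes

A *BAG* consists of $n$ arguments, a weight vector $w\in[0,1]^n$, and disjoint attack and support relations. As in [12, 14], self-loops are allowed. A *basic modular semantics* [14] defines an update function by $f_i(s)=\iota_{w_i}(\alpha_i(s))$, where $\alpha_i$ aggregates the strength of the parents of argument $i$. In general, we only need that $f$ is a Lipschitz-continuous self-map of $[0,1]^n$.

We write $u_+=\max\{0,u\}$ and $\langle u\rangle=\min\{1,u_+\}$, and $\|\cdot\|$ is the maximum norm. *DF-QuAD* is given by

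$$\alpha_i(s)=\prod_{j\text{ attacks }i}(1-s_j)-\prod_{j\text{ supports }i}(1-s_j),\qquad \iota_w(a)=w+(1-w)a_+-w(-a)_+ .$$

In the *quadratic energy model* QE(κ), where κ > 0, the aggregate is the total strength of the supporters minus that of the attackers, and

$$\iota_w(a)=w+(1-w)h(a/\kappa)-w\,h(-a/\kappa),\qquad h(u)=\frac{u_+^2}{1+u_+^2}.$$

Both semantics satisfy *Duality*: exchanging attackers and supporters negates the aggregate, and $\iota_{1-w}(-a)=1-\iota_w(a)$.

**Definition 2.1 (Trajectory).** For $0<\delta\le1$, let $Dy(t)=(y(t+\delta)-y(t))/\delta$ at the times $t\in\{0,\delta,2\delta,\dots\}$. For $\delta=0$, let $Dy(t)$ be the derivative at $t\geq 0$. The *trajectory* $\sigma^\delta$ is the unique solution of
$$D\sigma=f(\sigma)-\sigma,\qquad\sigma(0)=w.$$
For δ > 0, we interpolate linearly between grid points.

Equations and estimates in $t$ refer to grid points unless we say otherwise. Trajectories stay in $[0,1]^n$, and their limits are fixed points of $f$. For every fixed real $t\ge0$, the vector $\sigma^\delta(t)$ is continuous in $\delta\in[0,1]$. At δ = 0, this is the convergence of Euler's method on bounded time intervals.

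**Definition 2.2 (Profile).** The *convergence set* of a BAG is the set $E$ of all $\delta\in[0,1]$ for which $\sigma^\delta(t)$ converges as $t\to\infty$. The *profile* of argument $i$ is the function $\varphi:E\to[0,1]$ with $\varphi(\delta)=\lim_t\sigma_i^\delta(t)$.

With only one type of edge, a convergent discrete model determines the whole profile.

**Proposition 2.3 (Unipolar BAGs).** *Under DF-QuAD or QE(κ), suppose that a BAG has no attacks, or that it has no supports and $1\in E$. Then $E=[0,1]$ and all profiles are constant.*

*Proof.* Without attacks, $f$ is monotone and $f\ge w$. For δ > 0, induction shows that $\sigma^\delta$ is non-decreasing and lies below every fixed point. This carries over to δ = 0 by continuity. Hence all trajectories converge to the least fixed point.

Without supports, $f$ is antitone and $f(0)=w$. Let $B_k$ be the box with corners $f^k(0)$ and $f^{k+1}(0)$. Then $f(B_k)\subseteq B_{k+1}$, and $\sigma^\delta$ stays in $B_0$. If $\sigma^\delta$ approaches $B_k$, then $f(\sigma^\delta)$ approaches $B_{k+1}$, and by convexity so does $\sigma^\delta$. If $1\in E$, the boxes shrink to the discrete limit. ∎

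With both types of edges, three arguments can measure the step size.

**Lemma 2.4 (Step-Size Meter).** *Let $b$ have weight 1 and be attacked by a parentless argument of weight 1. Let $z$ have weight 0 and be supported by $b$ and by itself. Under DF-QuAD, the profile of $z$ is an increasing homeomorphism $\mu:[0,1]\to[1-1/e,1]$. Moreover, $0\le\mu(\delta)-z(t)\le b(t)$.*

*Proof.* We have $Db=-b$ and $Dz=b(1-z)$. Hence $\mu(0)=1-1/e$, and for δ > 0,
$$1-\mu(\delta)=\prod_{k\ge0}\bigl(1-\delta(1-\delta)^k\bigr).$$
Expanding the logarithms and summing over $k$ gives
$$-\log(1-\mu(\delta))=\sum_{j\ge1}\frac{\delta^{j-1}}{j\sum_{i=0}^{j-1}(1-\delta)^i}\qquad(0\le\delta<1).$$
The series converges locally uniformly. Its first term is 1, and all others are strictly increasing. Since $\mu(\delta)\ge\delta$, we also have $\mu(1)=1$ and continuity at 1. Finally, $Dz\ge0$, $D(z+b)=-bz\le0$ and $b\to0$, which gives the last claim. ∎

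Thus the final strength of $z$ is 1 in the discrete model and about 0.632 in the continuous model.

## 3 Computing with DF-QuAD at Every Step Size

We now build BAGs that carry out an infinite computation on μ(δ) and on a parameter $c\in[0,1]$. There are two difficulties. The computation must work for all step sizes at once. Moreover, the arguments that carry it out must converge although it never stops. We address both by letting the computation become ever slower and ever smaller.

### 3.1 Systems and Registers

**Definition 3.1 (System).** A *system* has a variable $\hat c$ with $D\hat c=c-\hat c$ and $\hat c(0)=0$, and finitely many further variables. Each of these has an equation of one of the forms
$$\text{(A)}\quad Dy=(M-N)_+-y,\quad y(0)=0,$$
$$\text{(B)}\quad Dy=\tfrac12(1+M-N)-y,\quad y(0)=\tfrac12 .$$
Here $M$ and $N$ are possibly empty products of factors $0$, $\frac12$, $x$ and $1-x$, where $x$ ranges over the variables.

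**Lemma 3.2 (Realization).** *For every system, there is a BAG in which one argument has weight $c$, all others have weights in {0, ½, 1}, and nothing else depends on $c$, such that the following holds under DF-QuAD for all δ. Every variable is the strength of an argument, and every strength is constant or equals $y$ or $1-y$ for a variable $y$.*

*Proof.* For every variable $y$, create sufficiently many *copies* with weight $y(0)$ and *duals* with weight $1-y(0)$. Represent a factor $1-x$ by a copy of $x$ and a factor $x$ by a dual of $x$. Represent the factors 0 and ½ by parentless arguments of weight 1 and ½. Use distinct arguments for all factors of an equation.

The representatives of $M$ attack the copies of $y$, and those of $N$ support them. The copies of $\hat c$ are supported by a parentless argument of weight $c$. For the duals, exchange attack and support. We have $\iota_0(a)=a_+$ and $\iota_{1/2}(a)=(1+a)/2$. Together with Duality, this shows that assigning $y$ to the copies and $1-y$ to the duals solves the trajectory equation. ∎

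Hence the BAG converges iff all variables do. We include the meter in every system: $1-b$ has form (A) with $(M,N)=(1,0)$, and $z$ has form (A) with $(M,N)=(1,(1-z)(1-b))$.

Form (B) with $M=r(1-q)$ and $N=(1-r)(1-p)$ gives a *register*
$$Dr=\tfrac12\bigl(p(1-r)-qr\bigr).\tag{1}$$
It keeps its value exactly while $p=q=0$. Every system will also contain the register ν with $p=0$ and $q=\nu$, so that
$$D\nu=-\nu^2/2,\qquad \nu(0)=\tfrac12 .$$
This variable sets the pace of the computation. It decreases to 0, and
$$D\nu\ge-\nu/2,\qquad D(\nu^2)\ge2\nu D\nu\ge-\nu^2/2,\qquad D(1/\nu)\le1,\qquad b\le2\nu.\tag{2}$$
The last inequality holds because $b(0)=2\nu(0)$ and $b$ decays faster.

**Lemma 3.3 (Tracking).** *Let $B>0$ satisfy $DB\ge-B/2$. Suppose that $Dy=\phi-y$, $|\phi-g|\le B$, $|Dg|\le B$ and $|y(0)-g(0)|\le4B(0)$. Then $|y-g|\le4B$. For δ = 0, it suffices that $g$ is locally Lipschitz and that the bound on $Dg$ holds almost everywhere.*

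*Proof.* Both functions $v=\pm(y-g)-4B$ satisfy $v(0)\le0$ and $Dv\le-v$. Since δ ≤ 1, they stay non-positive. ∎

### 3.2 Simulating Differential Equations

A *term* is an expression built from variables and dyadic rationals by $+$, $-$, $\times$ and $(\cdot)_+$. Note that $|u|$ and $\langle u\rangle$ are terms. On a ball, the values and the Lipschitz constant of a term are bounded polynomially in the radius. Our terms may contain two parameters $m,c\in[0,1]$, which we suppress. In a system, **$m$ always stands for μ(δ)**.

**Proposition 3.4 (Slow Simulation).** *Let $\Phi_1,\dots,\Phi_d$ be terms in $r=(r_1,\dots,r_d)$. There is a constant $C$ such that, for every $\beta\in\{1,\frac12,\frac14,\dots\}$, some system with registers $r$ has the following properties for all δ and $c$.*

1. *Time can be reparametrized by $\theta\in[0,\infty)$ so that, almost everywhere,*
$$\frac{dr_i}{d\theta}=\langle\Phi_i(r)\rangle-r_i+\varepsilon_i,\qquad|\varepsilon_i|\le Ce^{-\theta/\beta}.$$
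2. *The system converges iff $r$ converges.*

*Proof.* All implied constants are independent of β, δ and $c$.

*Circuits.* Call a function on the unit cube a *circuit* if it is built from the coordinates, 0 and ½ by the operations
$$1-G,\qquad GH,\qquad (G-H)_+,\qquad (G+H)/2 .$$
Circuits are Lipschitz and take values in [0,1]. On the cube, every term equals $2^j(G-G')$ for some circuits $G,G'$. Indeed, averaging with 0 increases $j$, negation exchanges $G$ and $G'$, sums and positive parts are immediate, and
$$(G-G')(H-H')=2\Bigl(\tfrac{GH+G'H'}2-\tfrac{GH'+G'H}2\Bigr).$$
Furthermore, $\langle2G\rangle=1-((1-G)-G)_+$. Applying this doubling $j$ times to $(G-G')_+$ shows that each $\langle\Phi_i\rangle$ is a circuit.

*The system.* Feed $\zeta=(r,z,\hat c)$ into these circuits in place of $(r,m,c)$. Complements are available as factors. Each product and each truncated difference becomes a variable of form (A). Each average becomes a variable of form (B), with $M=G$ and $N=1-H$. Let $y_i$ be the output for $\langle\Phi_i\rangle$. Add variables of form (A) with
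$$Dp_i=\beta\nu y_i-p_i,\qquad Dq_i=\beta\nu(1-y_i)-q_i,$$
and let $r_i$ be the register (1) driven by $p_i$ and $q_i$.

*Delays.* Lemma 3.3 with $g=0$ and $B=\beta\nu$ gives $p_i,q_i\le4\beta\nu$. Hence $\|Dr\|\le2\nu$. Since $|Dz|,|D\hat c|\le b$, we get $\|D\zeta\|\le2\nu$.

Apply Lemma 3.3 inductively along the circuits, with $g=G(\zeta)$ and $B$ a large multiple of ν. It shows that the variable for a subcircuit $G$ equals $G(\zeta)+O(\nu)$. Put $P_i=\langle\Phi_i(r)\rangle$. As $|z-m|,|\hat c-c|\le b\le2\nu$, we obtain $y_i=P_i+O(\nu)$.

Since $D(\nu P_i)=O(\nu^2)$, we can apply Lemma 3.3 once more, with $B$ a large multiple of $\beta\nu^2$. This gives
$$p_i=\beta\nu P_i+O(\beta\nu^2),\qquad q_i=\beta\nu(1-P_i)+O(\beta\nu^2).$$
Therefore, $Dr_i=\frac{\beta\nu}{2}\bigl(P_i-r_i+O(\nu)\bigr)$.

*Time change.* Define θ by $\theta(0)=0$ and $D\theta=\beta\nu/2$, interpolated linearly. By (2), $\nu\ge1/(2+t)$, so $\theta\to\infty$. From $D\nu=-(\nu/\beta)D\theta$, we get $\nu\le\frac12e^{-\theta/\beta}$. This proves item 1 for δ = 0. For δ > 0, the derivative $dr_i/d\theta$ within a step equals $Dr_i/D\theta$ at its left end. During the step, $r$ changes by at most $2\nu$ and θ by at most β/4, so item 1 follows again.

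Finally, if $r$ converges, then so do ζ and all circuit variables, while $p_i,q_i,\nu,b\to0$. ∎

Next, we simulate an unbounded solution by registers that converge. To this end, we multiply it by a vanishing scale ρ. A prime denotes $d/d\tau$.

**Lemma 3.5 (Shrinking Simulation).** *Let $W=(W_1,\dots,W_d)$ be terms in $V\in\mathbb R^d$, and let $0<\xi<1$. Some system with a register $o$ has the following properties for all δ and $c$. Time can be reparametrized by $\tau\in[0,\infty)$, and there is a locally Lipschitz function $V(\tau)$ with $V(0)=0$ and*
$$V'=W(V)+\mathcal E,\qquad o'=\langle V_1\rangle-o+\mathcal E_o .$$
*If $\|V(\tau)\|\le4(1+\tau)$ on $[0,\tau^*)$, where $\tau^*\le\infty$, then*
$$\int_\tau^{\tau^*}\|(\mathcal E,\mathcal E_o)\|\le\xi^{1+\tau}\qquad(\tau<\tau^*).$$
*If the bound on $V$ holds with $\tau^*=\infty$, the system converges iff $o$ converges.*

*Proof.* By induction on terms, there is an integer $a\ge1$ such that $\rho^aW(x/\rho)$ and $\rho^a\langle x_1/\rho\rangle$ agree with terms in $(x,\rho)$ for ρ > 0. Since terms grow polynomially, there is a $\gamma=2^{-j}$ such that
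$$\gamma e^{-\tau}\max\{\|V\|,\|W(V)\|\}\le\tfrac12\quad\text{whenever }\|V\|\le4(1+\tau).\tag{3}$$
Use registers $\rho$, $o$ and $\frac12+x_i$, and put $V=x/(\gamma\rho)$. Apply Proposition 3.4 to the respective terms
$$\rho-\rho^{a+1},\qquad o+\rho^a(\langle V_1\rangle-o),\qquad \tfrac12+(1-\rho^a)x_i+\gamma\rho^{a+1}W_i(V).\tag{4}$$
We choose β last. The implied constants below do not depend on it.

The first term lies in [0,1], so $d\rho/d\theta=-\rho^{a+1}+\varepsilon_\rho$. As long as $|\rho^{-a}-2^a-a\theta|\le1$, we have
$$\frac{d}{d\theta}\rho^{-a}=a-a\rho^{-a-1}\varepsilon_\rho=a+O\bigl((1+\theta)^2e^{-\theta/\beta}\bigr).$$
For small β, the error has total integral less than 1, so this bound on $\rho^{-a}$ holds forever. Thus ρ > 0 and $1+a\theta\le\rho^{-a}=O(1+\theta)$. Define $\tau=\int_0^\theta\rho^a$. Then $\tau\to\infty$ and $a\tau\le\log(1+a\theta)$. In particular, $\tau\le\theta$ and $\rho\le e^{-\tau}$.

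The second term in (4) is a convex combination of numbers in [0,1]. The third equals $\frac12+\gamma\rho\bigl((1-\rho^a)V_i+\rho^aW_i(V)\bigr)$, which lies in [0,1] before $\tau^*$ by (3). Hence the clipping in Proposition 3.4 is inactive. The quotient rule gives the claimed equations with
$$\mathcal E_i\,d\tau=\frac{\varepsilon_i/\gamma-V_i\varepsilon_\rho}{\rho}\,d\theta,\qquad \mathcal E_o\,d\tau=\varepsilon_o\,d\theta .$$
Before $\tau^*$, both are $O((1+\theta)^2e^{-\theta/\beta})\,d\theta$. The error integral from θ onwards is therefore at most
$$\xi^\theta\cdot O\Bigl(\int_0^\infty(1+s)^2\xi^{-s}e^{-s/\beta}\,ds\Bigr),$$
which is at most $\xi^{1+\theta}\le\xi^{1+\tau}$ for small β.

If $\tau^*=\infty$, then $\rho\to0$ and $x=\gamma\rho V\to0$. The last claim now follows from Proposition 3.4. ∎

### 3.3 Iterating Maps

We pass from differential equations to iterations by a two-phase clock, an idea due to Branicky [5] (see also [7]).

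**Proposition 3.6 (Iteration).** *Let $F=(F_1,\dots,F_d)$ be terms with $\|F(X)\|\le\|X\|+1$ for all $X\in\mathbb R^d$ and $m,c\in[0,1]$. Let $0<\eta<1$. Some system with a register $o$ has the following property. For all δ and $c$, there is a sequence $(X^k)$ with*
$$X^0=0,\qquad\|X^{k+1}-F(X^k)\|\le\eta^{k+1},\tag{5}$$
*such that the system converges iff $\langle X^k_1\rangle$ converges. In this case, $o$ has the same limit as $\langle X^k_1\rangle$.*

*Proof.* Apply Lemma 3.5 to $V=(X,Z,u,v,R)$ and the right-hand sides
$$X'=\Gamma(2+R)(-u-\tfrac12)_+(Z-X),\qquad Z'=\Gamma(2+R)(u-\tfrac12)_+(F(X)-Z),$$
$$u'=1-v,\qquad v'=u,\qquad R'=1 .$$
We choose the integer Γ and $\xi\le\frac18$ below. Let $\tau^*$ be the first time at which $\|V\|=4(1+\tau)$, or ∞ if there is none. We work before $\tau^*$.

The unperturbed flow of $(u,v)$ is a rotation. Hence $u$, $v$ and $R$ stay within ¼ of $\sin\tau$, $1-\cos\tau$ and τ. Consider the period $[2k\pi,2(k+1)\pi]$. On its first half, the coefficient of $Z-X$ vanishes. The coefficient of $F(X)-Z$ is non-negative and has integral at least $\Gamma(k+1)/10$, because $u-\frac12>\frac1{10}$ on the middle third of this half. On the second half, the roles are exchanged.

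We use the following consequence of variation of constants.

(∗) Let $y'=\lambda(\phi-y)+\mathcal E$ with $\lambda\ge0$ and $\|\phi-\phi_0\|\le\epsilon$ on $[\tau_1,\tau]$. Put $\Lambda=\exp(-\int_{\tau_1}^\tau\lambda)$. Then $y(\tau)$ is within $\epsilon+\int_{\tau_1}^\tau\|\mathcal E\|$ of $\Lambda y(\tau_1)+(1-\Lambda)\phi_0$.

Put $X^k=X(2k\pi)$, and assume inductively that $\|X\|,\|Z\|\le2k$ at time $2k\pi$. The error integral over the period is at most $\xi^{k+1}$, and the relevant Lipschitz constant of $F$ is polynomial in $k$. By (∗), the following statements hold up to an error
$$\epsilon_k=C(k+1)^C\bigl(\xi^{k+1}+e^{-\Gamma(k+1)/10}\bigr),$$
where $C$ depends only on $F$.

- In the first half, $X$ stays at $X^k$, while $Z$ moves along a segment to $F(X^k)$.
- In the second half, $Z$ stays at $F(X^k)$, while $X$ moves along the segment from $X^k$ to $F(X^k)$.

Choose Γ and ξ so that $\epsilon_k\le\eta^{k+1}$ for all $k$. Then $\|X\|,\|Z\|\le2k+2$ throughout the period. This continues the induction and shows that $\|V\|$ cannot reach $4(1+\tau)$. Hence $\tau^*=\infty$, (5) holds, and the system converges iff $o$ does.

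If $\langle X_1^k\rangle\to\ell$, the two statements above give $\langle X_1(\tau)\rangle\to\ell$, and (∗) gives $o\to\ell$. Conversely, let $o\to\ell$. Integrating the equation for $o$ over $[2k\pi,(2k+1)\pi]$ gives $\pi(\langle X_1^k\rangle-\ell)\to0$. ∎

## 4 Characterizing Profiles

We now store an infinite program in the digits of $c$. Every error destroys the deep digits of a stored number. We therefore restart the program from $c$ again and again, and read one more instruction each time.

**Proposition 4.1 (Universal BAG).** *There is a BAG $\mathbf U(c)$ with a fixed graph and a distinguished argument $o$, in which one argument has weight $c$ and all others have fixed weights in {0, ½, 1}, with the following property. For every sequence of continuous functions $g_l:[0,1]\to[0,1]$, there is a $c\in[0,1]$ such that, for all $\delta\in[0,1]$, DF-QuAD with step size δ converges on $\mathbf U(c)$ iff $g_l(\delta)$ converges. The final strength of $o$ is then $\lim_l g_l(\delta)$.*

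*Proof.* *The map.* The term $\chi(u)=\langle2-|u|\rangle$ equals 1 for $|u|\le1$ and 0 for $|u|\ge2$. For $X=(O,I,L,P,Y)$, define the *gates*
$$\chi_*=\chi(4(I-L)),\qquad\chi_d=\chi(32P-4d)\quad(d=0,\dots,4).$$
Let $F$ be the simultaneous assignment
$$\begin{aligned}
O&\leftarrow O+\chi_*\chi_0\,(Y-O),\\
I&\leftarrow(1-\chi_*)(I+1),\\
L&\leftarrow L+\chi_*,\\
P&\leftarrow\chi_*c+(1-\chi_*)\bigl\langle32P-\textstyle\sum_d4d\,\chi_d\bigr\rangle,\\
Y&\leftarrow(1-\chi_*)\bigl(\chi_1\cdot(Y+1)+\chi_2\cdot(Y-1)+\chi_3\,mY+\chi_4\,Y/2\bigr).
\end{aligned}$$
Since $\sum_d\chi_d\le1$, we have $\|F(X)\|\le\|X\|+1$. Let $\mathbf U(c)$ be the BAG obtained from Proposition 3.6 with $\eta=2^{-13}$ and Lemma 3.2.

*The program.* Read the digits $0,\dots,4$ as the instructions
$$Y\leftarrow0,\qquad Y\leftarrow Y+1,\qquad Y\leftarrow Y-1,\qquad Y\leftarrow mY,\qquad Y\leftarrow Y/2 .$$
By Lemma 2.4 and the Weierstrass approximation theorem, there are polynomials $Q_l$ with dyadic coefficients such that $|Q_l(\mu(\delta))-g_l(\delta)|\le1/l$ for all δ. Horner's scheme, followed by halvings, gives a non-empty word $\omega_l$ over $\{1,2,3,4\}$ that turns $Y=0$ into $Y=Q_l(m)$. Put
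$$d_1d_2d_3\ldots=\omega_1\,0\,\omega_2\,0\ldots,\qquad P_j=\sum_{i\ge1}4d_{j+i}\,32^{-i},\qquad c=P_0 .$$
Then $32P_j=4d_{j+1}+P_{j+1}$ and $0\le P_j\le16/31$.

*The exact orbit.* Start $F$ at 0. Round $n\ge1$ begins at time $k_n=n(n+1)/2$ with $(I,L,P,Y)=(0,n,c,0)$. After $j\le n$ further steps, $I=j$, $P=P_j$, and $Y$ is the result of the instructions $d_1,\dots,d_j$. At $j=n$, the next round is initialized, and $Y$ is copied to $O$ iff $d_{n+1}=0$. Hence, after its initial value, $O$ runs through $Q_1(m),Q_2(m),\dots$ and keeps each value for finitely many steps.

*The perturbed orbit.* We claim that every sequence satisfying (5) has the same gate values as the exact orbit. This is clear at time 0. Suppose that it holds before time $k_n+j$, where $0\le j\le n$. Then the errors in $I$ and $L$ are at most $\sum_{k\ge1}\eta^k\le2\eta$, so $\chi_*$ is correct. Since $P$ was reloaded at time $k_n\ge n$, its error is at most
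$$\sum_{i=0}^j32^{j-i}\eta^{k_n+i}\le2(32\eta)^n\le2^{-7}.$$
Thus $32P$ is within $\frac{16}{31}+\frac14<1$ of $4d_{j+1}$, and all $\chi_d$ are correct. This proves the claim.

The instructions are 1-Lipschitz in $Y$, so the error in $Y$ during round $n$ is at most $2\eta^n$. If $Y$ is copied at the end of this round, the error in $O$ is at most $4\eta^n$ until the next copy. There are infinitely many copies, so the error in $O$ tends to 0. Hence $\langle X_1^k\rangle$ converges iff $g_l(\delta)$ does, with the same limit. Proposition 3.6 completes the proof. ∎

Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets. The traditional subscripts are unrelated to our σ and δ. We can now state the main result.

**Proposition 4.2 (Characterization of Profiles).** *For $E\subseteq[0,1]$ and $\varphi:E\to[0,1]$, the following are equivalent.*

1. *φ is the profile of an argument in some BAG under some basic modular semantics.*
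2. *$E$ is an $F_{\sigma\delta}$ set, and some continuous functions $g_n:[0,1]\to[0,1]$ converge to φ pointwise on $E$.*
3. *φ is the profile of $o$ in $\mathbf U(c)$ under DF-QuAD for some $c\in[0,1]$.*

*Proof.* Item 3 clearly implies item 1. If φ is the profile of argument $a$, take $g_n(\delta)=\sigma^\delta_a(n)$. By the Cauchy criterion,
$$E=\bigcap_{i\ge1}\bigcup_{j\ge1}\bigl\{\delta:\|\sigma^\delta(t)-\sigma^\delta(t')\|\le1/i\text{ for all real }t,t'\ge j\bigr\}.$$
The inner sets are closed, so item 2 holds.

Assume item 2. We must make the sequence diverge outside $E$. This step is essentially the theorem of Hahn [8] and Sierpiński [18], and we include the argument. Write $E=\bigcap_{i\ge1}\bigcup_jK_{ij}$ with closed sets $K_{ij}\subseteq[0,1]$ that increase with $j$. Let $\Delta_{ij}$ be the distance to $K_{ij}$, taken to be 1 if $K_{ij}$ is empty. For $l\ge0$, choose a continuous $\psi_l:[0,1]\to[0,1]$ that equals 1 on $[2^{-l-1},2^{-l}]$ and vanishes outside $[2^{-l-2},2^{-l+1}]$. Enumerate the functions $2^{-i}\psi_l\circ\Delta_{ij}$, one for each triple $(i,j,l)$, as $u_1,u_2,\dots$

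If $\delta\in E$, then for each $i$ only finitely many of them are non-zero at δ, so $u_n(\delta)\to0$. If $\delta\notin E$, there is an $i$ with $\Delta_{ij}(\delta)>0$ for all $j$, so $u_n(\delta)=2^{-i}$ infinitely often. Consider the sequence
$$\langle g_1+u_1\rangle,\ \langle g_1-u_1\rangle,\ \langle g_2+u_2\rangle,\ \langle g_2-u_2\rangle,\ \dots$$
It converges to φ on $E$. It diverges elsewhere, because $\langle g_n+u_n\rangle-\langle g_n-u_n\rangle\ge u_n$. Proposition 4.1 gives item 3. ∎

**Example 4.3.** Each of the following occurs under DF-QuAD for a suitable $c$.

- The convergence set consists of the rational step sizes, of the irrational ones, or of the Cantor set.
- The convergence set is {1}. The discrete model converges, but every smaller step size and the continuous model diverge.
- The convergence set is (0,1]. Only the continuous model diverges.
- All step sizes converge, and the profile is a prescribed continuous function.
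- All step sizes converge, and the final strength of $o$ is 0 for every δ > 0 but 1 for δ = 0.

The weight $c$ need not be computable. However, Proposition 3.6 also has consequences for BAGs with simple weights.

**Proposition 4.4 (Complexity of Convergence).** *Fix a rational $\delta\in[0,1]$. Deciding whether DF-QuAD with step size δ converges on a given BAG with weights in {0, ½, 1} is $\Pi^0_3$-complete. In particular, it is undecidable.*

*Proof.* For rational $t$, the vector $\sigma^\delta(t)$ can be computed from the BAG to any precision. So the Cauchy criterion is a $\Pi^0_3$ condition.

For hardness, consider a statement $\forall i\,\exists j\,\forall l\;A(i,j,l)$ with decidable $A$. For all $i$ in parallel, keep a candidate $j$ and search for an $l$ that refutes it. Whenever one is found, *emit* $i$ and pass to $j+1$. The statement holds iff every $i$ is emitted finitely often.

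A non-halting counter machine that starts with empty counters can run this search [11]. Give it two real variables $O$ and $Y$, initially 0. To emit $i$, it sets $Y\leftarrow1$, halves $Y$ exactly $i$ times, and executes $O\leftarrow Y$ and then $O\leftarrow0$. Thus $O$ converges iff the statement holds.

Number the control states by integers $0\le q<2^s$, with initial state 0, and store the state as $S=q2^{-s}$. Let $X$ consist of $O$, $Y$, $S$ and the counters. The effect of state $q$ is a vector of terms $F_q$, where a zero test of a counter $N$ is a convex combination with coefficient $\chi(4N)$. Then
$$F=\sum_q\chi\bigl(4(2^sS-q)\bigr)F_q$$
satisfies $\|F(X)\|\le\|X\|+1$. Apply Proposition 3.6 with $\eta=2^{-s-4}$ and $c=0$.

By induction, the errors in $S$ and in the counters stay below $2\eta$, so all gates are correct. If there are finitely many emissions, $O$ eventually changes only by summable errors and hence converges. Otherwise, $Y$ and $O$ are reset infinitely often, and the error in $O$ tends to 0. In both cases, the BAG converges iff the statement holds. All constants in Section 3 can be computed from $F$ and η, so the reduction is effective. ∎

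## 5 The Quadratic Energy Model

The register (1) relies on product aggregation. For QE(κ), we use approximation instead and obtain a weaker result. Call a map of the form
$$H(x)=v+\sum_{j=1}^kc_j\,\psi(a_j\cdot x+b_j),\qquad\psi(u)=\frac1{1+u^2},$$
with $v,a_j,c_j\in\mathbb R^d$ and $b_j\in\mathbb R$, a *network*. Hornik [9, Theorem 3] proved that, for every bounded non-constant $C^1$ function ψ, such sums approximate any $C^1$ map and its first derivatives uniformly on compact sets.

**Lemma 5.1 (Realizing Networks).** *For every network $H$, every $x^0\in\mathbb R^d$ and every κ > 0, there is a BAG with the following property under QE(κ). For all δ, a fixed affine function $x$ of the strength values satisfies $Dx=H(x)-x$ and $x(0)=x^0$, and the BAG converges iff $x$ does.*

*Proof.* Put $a_0=0$ and $b_0=1$. Consider the equations $Dy_j=\psi(a_j\cdot x+b_j)-y_j$ with $y_j(0)=1$ for $0\le j\le k$, where
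$$x=v+\sum_{j\ge1}c_jy_j+(2y_0-1)\Bigl(x^0-v-\sum_{j\ge1}c_j\Bigr).$$
Since $D(2y_0-1)=-(2y_0-1)$, this $x$ solves the required equation.

We create arguments of *types* $0,\dots,k$ such that type $j$ has aggregate $A_j=\kappa(a_j\cdot x+b_j)$. Note that $\iota_w(\kappa u)-\iota_0(\kappa u)=w\psi(u)$. So two arguments of type $l$ with weights $w$ and 0 differ in strength by $wy_l$.

Each $A_j$ is affine in $y_0,\dots,y_k$. Write its coefficient of $y_l$ as a finite sum of numbers $\pm w$ with $w\in[0,1]$, and create such a pair of type $l$ for each summand. According to the sign, one member supports and the other attacks all arguments of type $j$. Parentless arguments supply the constant part of $A_j$. By uniqueness, the trajectory has the intended aggregates.

If $x$ converges, then so do all aggregates, and hence all strength values. The converse is clear. ∎

**Proposition 5.2 (Prescribing Step Sizes for QE).** *Let κ > 0, and let $K_0,\dots,K_p$ be pairwise disjoint compact subsets of [0,1]. There is a BAG on which QE(κ) diverges for all $\delta\in K_0$ and converges for all $\delta\in K_1\cup\dots\cup K_p$, such that step sizes from different sets $K_j$ give different limit vectors.*

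*Proof.* The sets $\mu(K_j)$ are compact and disjoint. Cover them by the interiors of finitely many disjoint compact intervals $J$, each meeting exactly one of them. Choose smooth, compactly supported functions Ψ and λ such that $\Psi(z)=z_J-z$ on each $J$, where $z_J$ is its midpoint. Let λ = 1 on the intervals for $K_0$ and λ = −1 on the others.

For $x=(b,z,y)\in\mathbb R^2\times\mathbb C$ and small γ > 0, put $x^0=(1,0,1)$ and
$$H_\gamma(x)=\bigl(0,\ \ z+b(1-z)+\gamma\Psi(z),\ \ y+\gamma(\lambda(z)+\mathrm i-|y|^2)y\bigr).$$
Consider $Dx=H_\gamma(x)-x$ and the convex sets $B_J=\{|b|\le\gamma^2,\ z\in J,\ |y|\le2\}$. For small γ, the following statements hold.

(a) If $\delta\in\bigcup_jK_j$ and $\mu(\delta)\in J$, then at the first grid time $t\ge3\log(1/\gamma)$, the state lies in the interior of $B_J$ and $|y|>\frac12$, with a margin independent of δ. Indeed, $0\le b\le\gamma^3$. The value of $z$ differs from that of the meter in Lemma 2.4 by $O(\gamma t)$, and $y$ differs from 1 by $O(\gamma t)$.

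(b) $H_\gamma$ maps $B_J$ into its interior. The distance from $z$ to $z_J$ becomes at most $(1-\gamma)|J|/2+O(\gamma^2)$. Moreover, $y$ moves by $O(\gamma)$, and $|y|$ decreases when $|y|\ge\frac32$.

(c) If λ = −1 on $J$, then $H_\gamma$ is a contraction on $B_J$ for the norm $\max\{|b|/\gamma^2,|z|,|y|\}$. Its Jacobian has norm at most $1-\gamma+O(\gamma^2)$. For the $y$-component, this holds because the symmetric part of the Jacobian of $(-1+\mathrm i-|y|^2)y$ has eigenvalues at most −1.

(d) If λ = 1 on $J$, then on $B_J$ we have $|Dy|<\frac16$, $Dy\ne0$ for $|y|\ge\frac13$, and $\operatorname{Re}(\bar y\,Dy)>0$ for $\frac13\le|y|\le\frac12$.

Fix such a γ. Statements (a)–(d) remain true for a network $H$ that is sufficiently $C^1$-close to $H_\gamma$ on a large ball. For (a), this follows from Gronwall's inequality, which holds uniformly in δ. Realize $H$ by Lemma 5.1.

By (a), (b) and convexity, $x$ enters $B_J$ and stays there. If λ = −1, then by (c) it converges to the fixed point of $H$ in $B_J$. Different intervals give different fixed points. If λ = 1, then (d) keeps $|y|\ge\frac13$ forever. That part of $B_J$ contains no fixed point, so $x$ diverges. ∎

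Taking the sets {0} and {1} shows that the discrete quadratic energy model can converge while its continuization diverges or converges to a different limit.

## 6 Related Work

Mossakowski and Neuhaus [12] proved general convergence and divergence results for discrete modular semantics. Potyka [14] related the discrete and continuous limits for acyclic and contractive BAGs. Divergence of continuized semantics is listed as open in [15], and a recent paper [20] reports that continuization resolves all known cases of divergence. Alfano et al. [1] give sufficient conditions for discrete convergence that use strongly connected components and monotonicity. Proposition 2.3 applies the same standard monotonicity arguments to arbitrary step sizes. Wang and Shen [19] obtain convergence on all graphs by designing different semantics. We are not aware of earlier work that asks which profiles can occur.

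Several of our tools come from analog computation. Siegelmann and Sontag [17] store infinite information in a real weight by a Cantor-set encoding. Clocked iteration by differential equations appears in [5], and error-tolerant versions in [7]. The rescaling in Lemma 3.5 is a form of Poincaré compactification. Blondel et al. [2] proved that stability is undecidable for saturated linear systems. Lemma 5.1 adapts the embedding of vector fields into recurrent networks by Funahashi and Nakamura [6].

Closest in spirit is the universal differential equation of Bournez and Pouly [4], whose solutions approximate any continuous function of time. Bournez [3] computes with Euler discretizations, choosing the step size small depending on the input. In our setting, one bounded system must work for all step sizes, measure the step size itself, and converge in every coordinate whenever its output does.

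## 7 Discussion and Future Work

We characterized how final strength values under DF-QuAD can depend on the step size. One graph with one variable weight reproduces every profile of every basic modular semantics. For cyclic BAGs with attacks and supports, the step size should therefore be regarded as part of the semantics, unless a guarantee such as contractivity applies. Even agreement among all positive step sizes does not determine the continuous result.

These are worst-case statements. The universal BAG is large, contains self-loops and converges very slowly. Our proof relies on exact weights, and we make no claim about perturbed weights or typical applications. For the quadratic energy model, we can only prescribe the behaviour on finitely many disjoint compact sets. It remains open whether every $F_{\sigma\delta}$ set is a convergence set there as well.

## References

[1] G. Alfano, S. Greco, L. La Cava, F. Parisi, I. Trubitsyna. Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551, 2026.

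[2] V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.* 62, 2001.

[3] O. Bournez. Primitive recursion without composition: dynamical characterizations, from neural networks to polynomial ODEs. arXiv:2604.24356, 2026.

[4] O. Bournez, A. Pouly. A universal ordinary differential equation. *Log. Methods Comput. Sci.* 16, 2020.

[5] M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theor. Comput. Sci.* 138, 1995.

[6] K. Funahashi, Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 1993.

[7] D. Graça, M. Campagnolo, J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.* 40, 2008.

[8] H. Hahn. Über die Menge der Konvergenzpunkte einer Funktionenfolge. *Arch. Math. Phys.* 28, 1919.

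[9] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

[10] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995. (Background on Borel classes.)

[11] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[12] T. Mossakowski, F. Neuhaus. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685, 2018.

[13] N. Potyka. Continuous dynamical systems for weighted bipolar argumentation. *KR*, 2018.

[14] N. Potyka. Extending modular semantics for bipolar weighted argumentation (technical report). arXiv:1809.07133, 2018.

[15] N. Potyka. Interpreting neural networks as gradual argumentation frameworks (including proof appendix). arXiv:2012.05738, 2020.

[16] A. Rago, F. Toni, M. Aurisicchio, P. Baroni. Discontinuity-free decision support with quantitative argumentation debates. *KR*, 2016.

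[17] H. Siegelmann, E. Sontag. Analog computation via neural networks. *Theor. Comput. Sci.* 131, 1994.

[18] W. Sierpiński. Sur l'ensemble des points de convergence d'une suite de fonctions continues. *Fund. Math.* 2, 1921.

[19] Z. Wang, Y. Shen. Convergent semantics for weighted bipolar argumentation. *AAAI*, 2026.

[20] X. Yin, N. Potyka, A. Rago, F. Toni. Contrastive explanations in quantitative bipolar argumentation frameworks. arXiv:2609.02399, 2026.
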